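# Positivstellensatz multipliers for sums of independent forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the degree of the sum of squares multiplier needed to certify the nonnegativity of a sum of $N$ copies of a form, written in disjoint sets of variables. For every nonnegative form of degree $e$ that is not a sum of squares, this degree is shown to be unbounded and to obey a dichotomy. Either it grows linearly and is at least $2N$, or it lies between constant multiples of $N^{1/e}$ and $N^{1/2}$. An algebraic property of a single copy decides which case occurs. The order is $N^{1/e}$ when the form is positive definite, and the degree is exactly $2N$ for the Motzkin and Horn forms. As an application, for all $n\ge3$ and even $e\ge6$ we obtain forms of degree $e$ in $n$ variables whose denominators in Hilbert's 17th problem have degree at least a constant times $ne$.

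**Key words.** Sums of squares – Positivstellensatz – Hilbert's 17th problem – degree bounds – copositive matrices.

## 1. Introduction

The simplest kind of sparsity in polynomial optimization is separability, where the objective is a sum of terms with no variables in common. For plain sums of squares this causes no difficulty, since the decompositions of the terms can be added.

The stronger relaxations of Parrilo [Par03] allow the polynomial to be multiplied first by an unknown sum of squares. For instance, the Motzkin form

$$M(x,y,z)=x^4y^2+x^2y^4+z^6-3x^2y^2z^2$$

is not a sum of squares, but $(x^2+y^2+z^2)M$ is [Par03, Example 7.3]. A sum of $N$ independent copies of $M$ is therefore certified by a product of $N$ quadratic multipliers. This looks wasteful, and one might expect a semidefinite program that searches over all multipliers to do much better.

In this paper we show that it cannot: the product has the least possible degree. For other forms a substantial saving is possible, and we characterize them. However, no nonnegative form outside the sum of squares cone can be repeated indefinitely at a bounded degree.

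Section 2 states the results and relates them to earlier work. Section 3 analyzes the effect of adding one block of variables. Upper bounds are constructed in Section 4, and lower bounds are obtained by duality in Section 5. Section 6 treats the Motzkin form, Hilbert's 17th problem, and matrix copositivity.

### 1.1. Notation

Polynomials have real coefficients. The cone of sums of squares (SOS) is $\Sigma$, and $p\preceq q$ means $q-p\in\Sigma$. We often use that a nonnegative univariate polynomial is SOS. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the forms under discussion, but not on the parameters that tend to a limit.

## 2. Separable forms

A *multiplier* of a nonzero nonnegative form $F$ is a nonzero $D\in\Sigma$ with $DF\in\Sigma$. Multipliers exist by Artin's theorem, and we write $\delta(F)$ for their least degree, an even number. By passing to the terms of highest degree, we may restrict attention to *certificates*

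$$DF=\sum_i q_i^2,\qquad D=\sum_i p_i^2\neq0, \tag{2.1}$$

in which $D$ and all the $p_i,q_i$ are forms.

For forms $f,h$ of the same degree, let $f\oplus h=f(x)+h(y)$, where $x$ and $y$ are disjoint sets of variables. Let $f^{\oplus N}$ be the sum of $N$ such copies of $f$.

**Problem 2.1.** Determine the growth of $\delta_N:=\delta(f^{\oplus N})$.

The answer depends on whether sums of squares can detect the sign of $f$ through a function of $f$ alone.

**Definition 2.2.** *A nonnegative form $f$ is* opaque *if every $P\in\mathbb R[t]$ with $P(f)\in\Sigma$ is nonnegative on all of $\mathbb R$.*

**Theorem 2.3.** *Let $f$ be a nonnegative form of degree $e$ that is not SOS.*

1. *If $f$ is opaque, then $\delta(f\oplus h)\ge\delta(h)+2$ for every nonzero nonnegative form $h$ of degree $e$. In particular, $2N\le\delta_N\le N\delta(f)$.*
2. *If $f$ is not opaque, then $cN^{1/e}\le\delta_N\le CN^{1/2}$.*
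3. *If $f$ is positive definite, then $cN^{1/e}\le\delta_N\le CN^{1/e}$.*

*Furthermore, there is a ternary sextic for which $cN^{1/2}\le\delta_N\le CN^{1/2}$.*

Thus both exponents in part 2 are attained, and no growth rate strictly between $\sqrt N$ and $N$ is possible. If $\delta_N<2N$ for a single $N$, then $\delta_N=O(\sqrt N)$.

For two classical forms the answer is exact. The second is the Horn form

$$H(x)=\Big(\sum_{i=1}^5x_i^2\Big)^2-4\sum_{i=1}^5x_i^2x_{i+1}^2\qquad(\text{indices modulo }5).$$

**Theorem 2.4.** *For all $N\ge1$, we have $\delta(M^{\oplus N})=\delta(H^{\oplus N})=2N$.*

**Theorem 2.5.** *For all $n\ge3$ and even $e\ge6$, there is a positive definite form $F$ of degree $e$ in $n$ variables with $\delta(F)\ge\frac35\lfloor n/3\rfloor\lfloor e/6\rfloor$.*

### 2.1. Interpretation and related work

A Positivstellensatz refutation of $F<-\gamma$ is an identity $s_2(F+\gamma)=s_1+(F+\gamma)^{2k}$ with $s_1,s_2\in\Sigma$. The highest degree part of $s_2$ is a multiplier of $F$. Hence, with $\deg s_2<\delta(F)$, the hierarchy of [Par03] certifies no finite lower bound on $F$ at all. Our lower bounds concern a single identity for the whole sum. They do not apply if each block is given its own denominator, as in the sparse representations of [MML23].

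The closest lower bounds for arbitrary multipliers are the following. Blekherman, Gouveia and Pfeiffer [BGP16] use the hypercube to construct quartics in $n$ variables with no multiplier of degree at most $2\lfloor n/2\rfloor-4$. Blekherman, Smith and Velasco [BSV19] obtain ternary forms whose multipliers have degree growing linearly with $e$. Theorem 2.5 replaces these two separate growth rates by their product, although it does not improve the constant for quartics. Unbounded multiplier degrees also occur for certain symmetric functions [DS26]. The examples in these works are specially constructed, whereas Theorem 2.3 applies to every nonnegative form that is not SOS.

For the fixed multipliers $(\sum x_i^2)^r$, Laurent and Vargas [LV23] showed that direct sums of copositive matrices can escape the entire hierarchy. We are not aware of an earlier treatment of Problem 2.1, where the multiplier is free.

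Taking $P(t)=t^{2k+1}$ shows that opaque forms are *stubborn*, meaning that no odd power is SOS [BKR24, BBK+26]. The forms $M$ and $H$ are known to be stubborn [BKR24], and the Bézout count in Section 6.1 adapts the method of that paper.

The exponents $1/2$ and $1/e$ have counterparts for certificates *without* multipliers on compact sets. The first appears in Stengle's example [Ste96]. The second, for $e=4$ and $6$, appears in the rates announced in [TB+26] for the Choi–Lam and Motzkin forms on a cube. Proposition 4.1 provides a link between the two settings.

## 3. Adding one block

In this section $f(x)$ and $h(y)$ are nonzero nonnegative forms of the same degree $e>0$. We have

$$\delta(h)\le\delta(f\oplus h)\le\delta(f)+\delta(h). \tag{3.1}$$

The right inequality follows by multiplying the two multipliers. For the left one, fix $x$ at a point where $D$ does not vanish identically, and take the terms of highest degree in $y$.

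Let $\delta(h)=2r$, and consider a certificate (2.1) for $f\oplus h$ with $\deg D=2(r+j)$. Expand

$$p_i=\sum_\alpha p_{i\alpha}(x)y^\alpha,\qquad q_i=\sum_\alpha q_{i\alpha}(x)y^\alpha .$$

We call the forms $p_{i\alpha},q_{i\alpha}$ the *coefficients* of the certificate. Put

$$U=\sum_{i,\alpha}p_{i\alpha}^2,\qquad V=\sum_{i,\alpha}q_{i\alpha}^2,\qquad U_0=\sum_{i,\ |\alpha|\ge r}p_{i\alpha}^2 .$$

The forms occurring in $U_0$ have degree at most $j$.

**Lemma 3.1.** *There are $c,C>0$ and $\sigma\in\mathbb R[x]$ such that*

$$cU\preceq\sigma\preceq CU,\qquad U+V\preceq CU_0+\sigma f. \tag{3.2}$$

*Proof.* Work in the space of polynomials in $y$ of degree at most $2(r+j)+e$. The SOS cone and the cone $\{hs: s\in\Sigma,\ \deg s<2r\}$ are closed and pointed. They meet only at zero, because $\delta(h)=2r$. So there is a linear functional $L$ that is positive on the nonzero elements of the first cone and negative on those of the second.

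Apply $L$ to the $y$ variables in (2.1), and let $\sigma=L(D)$. This gives

$$\sigma f+\sum_iL(hp_i^2)=\sum_iL(q_i^2).$$

The quadratic form $q\mapsto L(q^2)$ is positive definite. Hence $cU\preceq\sigma\preceq CU$ and $\sum_i L(q_i^2)\succeq cV$.

The quadratic form $a\mapsto L\big(h(\sum a_\alpha y^\alpha)^2\big)$ is negative definite on the subspace where $a_\alpha=0$ for all $|\alpha|\ge r$. It is therefore at most $C\sum_{|\alpha|\ge r}a_\alpha^2-c\sum_\alpha a_\alpha^2$. It follows that $\sum_i L(hp_i^2)\preceq CU_0-cU$. Rescaling $L$ gives (3.2). ∎

**Corollary 3.2.** *The polynomial $U_0$ is nonzero, and every coefficient $p$ of degree $l>j$ satisfies*

$$|p(x)|\le Cf(x)^{(l-j)/e}\qquad\text{for }|x|=1. \tag{3.3}$$

*Proof.* For small $\eta>0$, (3.2) gives $U/2+V\le CU_0$ on the set $\{f\le\eta\}$. This set has interior and $U\ne0$, so $U_0\neq0$. On the same set, $|p(x)|\le C(1+|x|)^j$.

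Evaluate this bound at $sx$, where $|x|=1$ and $s=(\eta/f(x))^{1/e}$. Since $s$ is bounded away from zero, we get $|p(x)|\le Cs^{j-l}$, which is (3.3). If $f(x)=0$, let $s\to\infty$ instead. ∎

Let $B(f)$ be the algebra of polynomials that are bounded on $\{f\le1\}$. This set is star-shaped, so interpolation along rays shows that $B(f)$ is graded. Its part of degree $l$ consists of the forms with $|p|\le Cf^{l/e}$. Thus, *when $j=0$, all the coefficients belong to $B(f)$.*

**Proposition 3.3.** *If $\delta(f\oplus h)=\delta(h)$, then $f$ is not opaque.*

*Proof.* Take $j=0$, so that $U_0$ is a positive constant. By (3.2), there are $K,c_0>0$ with

$$U\preceq K+\sigma f,\qquad \sigma=c_0+\sigma',\qquad 0\preceq\sigma'\preceq CU .$$

We first bound $U$ by a polynomial in $f$. Homogenize $U$ and $\sigma$ to degree $2r$ with a new variable $s$. This gives $\hat U=\sum s^{2|\alpha|}p_{i\alpha}^2$ and $0\preceq\hat\sigma\preceq C\hat U$. Since $f\preceq1+f^2$,

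$$s^e\hat U\preceq Ks^{2r+e}+\hat\sigma f\preceq Ks^{2r+e}+C(1+f^2)\hat U .$$

Now substitute $s=(C+1)(1+f^2)$. Both $s^e-C(1+f^2)-1$ and $s^{2|\alpha|}-1$ become nonnegative univariate polynomials evaluated at $f$, so they are SOS. Hence $U\preceq\hat U\preceq Ks^{2r+e}$. In particular, $\sigma'\preceq Q(f)$ for some $Q\in\mathbb R[t]$.

For $a>0$ we have $f\preceq(f+a)^2/(4a)$, and so

$$0\preceq K+c_0f+\sigma'f\preceq K+c_0f+Q(f)\,\frac{(f+a)^2}{4a}=:P(f).$$

Finally, $P(-a)=K-c_0a$ is negative for large $a$. ∎

Part 1 of Theorem 2.3 follows from this proposition and (3.1), by induction starting from $\delta_1\ge2$.

## 4. Upper bounds

### 4.1. From one block to many

Let $f$ be a nonzero nonnegative form of degree $e>0$. Denote by $\mathcal T_r$ the set of polynomials $\sigma_0+\sigma_1(1-f^2)$ with $\sigma_0,\sigma_1\in\Sigma$ and both terms of degree at most $r$. Then $\mathcal T_r\mathcal T_{r'}\subseteq\mathcal T_{r+r'}$, and

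$$1\pm f=\tfrac12(1\pm f)^2+\tfrac12(1-f^2)\in\mathcal T_{2e}.$$

The next result turns an approximate certificate for one block into an exact certificate for $N$ blocks.

**Proposition 4.1.** *If $N\ge2$ and $f+1/N\in\mathcal T_r$, then $\delta_N\le C_e(r+e)$, where $C_e$ depends only on $e$.*

*Proof.* Let $k=\lceil r/(2e)\rceil$. Since $(f+1/N)(1-f)\in\mathcal T_{r+2e}$, homogenization gives SOS forms $\sigma_0,\sigma_1$ in $(x,s)$ with

$$s^{2ek}(f+s^e/N)(s^e-f)=\sigma_0+\sigma_1(s^{2e}-f^2). \tag{4.1}$$

Let $f_1,\dots,f_N$ be the copies of $f$, and put $F=\sum f_j$ and $W=\sum f_j^2$. Modulo $s^{2e}-W$, each $s^{2e}-f_j^2$ is SOS, and

$$\sum_j(f_j+s^e/N)(s^e-f_j)\equiv(1-1/N)s^eF .$$

Add the $N$ copies of (4.1) and multiply by the square $s^e$. We find that $G:=W^{k+1}F$, of degree at most $r+5e$, is congruent to a sum of squares of forms.

It remains to eliminate $s$. Reduce each of these forms to degree less than $2e$ in $s$. Then

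$$G\equiv\sum_{0\le a,b<2e}Q_{ab}s^{a+b}\pmod{s^{2e}-W}, \tag{4.2}$$

where $Q=RR^T$ for a polynomial matrix $R$ not involving $s$, and $\deg Q_{ab}\le\deg G$. The principal minors of $Q$ are SOS, by the Cauchy–Binet formula.

The congruence (4.2) amounts to $2e$ polynomial equations in $G$, $W$ and the $Q_{ab}$. Regard these quantities as independent real unknowns. Add the constraints that $G<0$, that $W\ge0$, and that all principal minors of $Q$ are nonnegative. This system depends only on $e$. It is infeasible, as we see by evaluating (4.2) at $s=W^{1/(2e)}$.

By Stengle's Positivstellensatz [Par03, Theorem 4.6], there is an identity

$$\beta G=\alpha+G^{2l}$$

modulo the equations, with $\alpha,\beta$ in the cone generated by $W$ and the minors. Substituting the actual polynomials makes $\alpha$ and $\beta$ sums of squares, of degree at most a constant depending on $e$ times $\deg G$. The right-hand side is nonzero, so $\beta W^{k+1}$ is a multiplier of $F$. ∎

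### 4.2. Approximate certificates for one block

We need two classical tools. The first is the Markov–Lukács theorem. A polynomial of degree $k$ that is nonnegative on $[a,b]$ is a combination of $1$, $t-a$, $b-t$ and $(t-a)(b-t)$, with SOS coefficients of degree at most $k$.

The second is the Fejér kernel. For odd $k$, define the polynomial $J_k$ by

$$J_k(\sin^2\theta)=\Big(\frac{\sin k\theta}{k\sin\theta}\Big)^2 .$$

It is a square of degree $k-1$, with $J_k(0)=1$ and $J_k'(0)=-(k^2-1)/3$. All its roots are positive, so its coefficients alternate in sign. Hence

$$J_k(v)\le\min\{1,1/(k^2v)\}\quad(0<v\le1),\qquad J_k(v)\ge1+(k^2-1)|v|/3\quad(v\le0). \tag{4.3}$$

**Proposition 4.2.** *If $f$ is not opaque and $0<\varepsilon\le1$, then $f+\varepsilon\in\mathcal T_r$ for some $r\le C\varepsilon^{-1/2}$.*

*Proof.* Choose $P$, of degree $b$, that takes a negative value and satisfies $P(f)\in\Sigma$. Since $f$ takes every nonnegative value, $P$ is nonnegative on $[0,\infty)$. By homogeneity, $P(f/s)\in\Sigma$ for all $s>0$. After rescaling, we may thus assume that $P\le-1$ on $[-1-\eta,-1+\eta]$, for some $0<\eta<1/2$.

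Fix $0<s\le1$, and put $v=(t+(1-\eta)s)/2$. For $-(1-\eta)s\le t\le1$, we have $0\le v\le1$ and $|t|/s\le1+2v/s$. By (4.3), if $k^2\ge1/s$, then

$$|P(t/s)|\,J_k(v)^b\le C_1$$

on this interval, where $C_1$ depends only on $P$. Let $\gamma=\eta/C_1$.

For $t\le-s$ we have $v\le-\eta s/2$. By (4.3) again, we can choose an odd $k$ with $s^{-1/2}\le k\le Cs^{-1/2}$ such that $\gamma J_k(v)^b\ge1$ for all $t\le-s$. Define

$$Z(t)=t+s-\gamma sP(t/s)J_k(v)^b .$$

Then $Z\ge0$ on $[-(1+\eta)s,1]$:

- On $[-(1+\eta)s,-s]$, we have $Z\ge-\eta s+s$.
- On $[-s,-(1-\eta)s]$, we have $t+s\ge0$ and $P(t/s)<0$.
- On $[-(1-\eta)s,1]$, we have $Z\ge\eta s-\gamma sC_1=0$.

Suppose that $f+(1+\eta)s\in\mathcal T_r$. The Markov–Lukács theorem gives $Z(f)\in\mathcal T_{r+Ck}$. Since $f+s-Z(f)$ is SOS of degree $O(k)$, we conclude that $f+s\in\mathcal T_{r+Cs^{-1/2}}$.

Start from $f+1\in\mathcal T_{2e}$, and apply this step with $s=(1+\eta)^{-i}$, for $i=1,2,\dots$, until $s\le\varepsilon$. The increments of the degree are bounded by a geometric series with sum $O(\varepsilon^{-1/2})$. ∎

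**Proposition 4.3.** *If $f$ is positive definite and $0<\varepsilon\le1$, then $f+\varepsilon\in\mathcal T_r$ for some $r\le C\varepsilon^{-1/e}$.*

*Proof.* Let $\rho=|x|^2/R$. For large $R$, the polynomial $1-\rho$ is strictly positive on the compact set $\{1-f^2\ge0\}$. It therefore lies in some $\mathcal T_{r_0}$, by Schmüdgen's theorem [Sch91]. Consequently, a polynomial of degree $O(k)$ that is nonnegative on $[0,1]$, evaluated at $\rho$, lies in $\mathcal T_{O(k)}$.

By Reznick's theorem [Rez95], $\rho^af\in\Sigma$ for some $a\ge1$. Also $f+K\rho^{e/2}\in\Sigma$ for large $K$, because $|x|^e$ is interior to the cone of SOS forms.

Put $\psi=(1-J_k(\rho)^{e/2})^a$, which is divisible by $\rho^a$. For $0\le\rho\le1$, (4.3) gives $0\le\psi\le1$ and $(1-\psi)\rho^{e/2}\le ak^{-e}$. Each of the three terms on the right of

$$f+Kak^{-e}=\frac{\psi}{\rho^a}\,(\rho^af)+(1-\psi)(f+K\rho^{e/2})+K\big(ak^{-e}-(1-\psi)\rho^{e/2}\big)$$

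is therefore in $\mathcal T_{O(k)}$. Take $k$ of order $\varepsilon^{-1/e}$. ∎

With $\varepsilon=1/N$, these three propositions prove the upper bounds in parts 2 and 3 of Theorem 2.3.

## 5. The dual problem

To exclude multipliers of low degree, we construct a functional on one block that is positive on squares and negative on $f$, and take its $N$-th tensor power. Each block then makes a negative contribution. The task is to show that a multiplier of low degree cannot compensate for all of them.

### 5.1. A univariate weight

For an even $m\ge2$ and an integer $d\ge1$, define

$$w(u)=(1+u^2)^{-m-1}\exp(-u^2/d)\quad\text{for }|u|\le d,$$

and $w(u)=0$ otherwise. Its moments of order at most $2m$ are bounded independently of $d$.

**Lemma 5.1.** *Let $P=\sum P_lu^l$ have degree at most $k$, where $1\le k\le d$. With $C$ depending only on $m$,*

$$\sum_{l\le m}P_l^2\le C\int P^2w,\qquad \int u^mP^2w\le Ckd^{m-1}\int P^2w. \tag{5.1}$$

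*Proof.* Consider the trigonometric polynomial

$$G(\theta)=P(d\sin\theta)\,\cos^{d+1}\theta\,\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^{m+1},$$

of degree at most $(m+3)d$. With $u=d\sin\theta$, we have $\cos^{2d}\theta\le\exp(-u^2/d)$, and the square of the last fraction is at most $2/(1+u^2)$. Hence

$$\int_0^{2\pi}G^2\,d\theta\le\frac Cd\int P^2w .$$

Cauchy–Schwarz on the Fourier coefficients gives $|G^{(l)}(0)|^2\le Cd^{2l+1}\int G^2$ for $l\le m$. So the Taylor coefficients of $v\mapsto G(v/d)$, up to order $m$, are bounded by $C(\int P^2w)^{1/2}$.

These coefficients arise from $P_0,\dots,P_m$ through a triangular matrix with unit diagonal. Its entries are bounded in $d$, because $d\sin(v/d)\to v$ and $\cos^{d+1}(v/d)\to1$ uniformly on the complex unit disk. This proves the first inequality.

For the second, assume $P\ne0$, and let $\mathbb E$ be expectation for the density proportional to $P^2\exp(-u^2/d)$ on $\mathbb R$. The three-term recurrence of the Hermite polynomials gives $\mathbb E[u^2]\le2d(k+1)$. The function $\phi=w\exp(u^2/d)$ is nonincreasing in $|u|$, so Chebyshev's association inequality gives $\mathbb E[u^2\phi]\le\mathbb E[u^2]\,\mathbb E[\phi]$. Finally, $u^m\le d^{m-2}u^2$ on the support of $w$. ∎

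### 5.2. The product functional

We allow the certificate to be confined to a subalgebra, since this will be needed in Section 5.3.

**Proposition 5.2.** *Let $f$ be a nonnegative form of degree $e=\kappa m$ that is not SOS, where $\kappa$ is an integer and $m$ is even. Let $A=\bigoplus A_l$ be a graded subalgebra of $\mathbb R[x]$ containing $1$ and $f$. Suppose that there are finitely many unital algebra homomorphisms $\chi_i:A\to\mathbb R$ such that:*

1. *$\chi_i(f)\ge0$, and $\chi_i(A_l)=0$ unless $\kappa$ divides $l$.*
2. *If $0\le l<e/2$ and $A_l\ne0$, then the map $(\chi_i)_i$ is injective on $A_l$ and on $A_{e-l}$.*

*Then every certificate (2.1) for $f^{\oplus N}$ with all $p_i,q_i\in A^{\otimes N}$ satisfies $\deg D\ge cN^{1/m}$.*

*Proof.* Let $d=\deg D+e$. No constant below depends on $d$ or $N$.

*Construction.* For $p\in A$ with homogeneous components $p_l$, put $p^{[i]}(u)=\sum_l\chi_i(p_l)u^{l/\kappa}$. The map $p\mapsto p^{[i]}$ is a homomorphism into $\mathbb R[u]$ that does not increase degrees, and $f^{[i]}=\chi_i(f)u^m$. For $0<\tau\le1$, define

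$$\mu_\tau(p)=\tau^{-m}\sum_i\int p^{[i]}(\tau u)\,w(u)\,du .$$

Let $\mu=\lambda+\mu_1+\mu_\tau$, where $\lambda$ is integration over the unit ball. Then $\mu(f)\le C_0$, with $C_0$ independent of $\tau$ and $d$.

Since $f$ is not SOS, there is a functional $\Lambda$ on forms of degree $e$ that is nonnegative on squares and has $\Lambda(f)=-C_0-1$. Extend it by zero in the other degrees, and set $L=\mu+\Lambda$. Thus $L(f)\le-1$.

*Positivity.* Fix norms on the spaces $A_l$ with $l\le e$. For $p\in A_{\le d}$,

$$\Lambda(p^2)\ge-C\sum_{l<e/2}|p_l|\,|p_{e-l}| .$$

Suppose that $l<e/2$ and $A_l\ne0$. The hypotheses imply that $\kappa$ divides $l$, so $2l/\kappa-m\le-2$. Together with (5.1), they give

$$\mu_\tau(p^2)\ge c\tau^{-2}|p_l|^2,\qquad \mu_1(p^2)\ge c|p_{e-l}|^2 .$$

Hence $\Lambda(p^2)\ge-C\tau\mu(p^2)$. Fix $\tau$, independently of $d$, so small that $L(p^2)\ge\frac12\mu(p^2)$.

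Then $\langle p,q\rangle=L(pq)$ is an inner product on $A_{\le d}$, and $\|1\|,\|f\|\le C$. Let $\mathcal H_k$ be the orthogonal complement of $A_{\le k-1}$ in $A_{\le k}$, so that $\mathcal H_0=\mathbb R$.

*One block.* Consider the bilinear form

$$E(p,q)=L(fpq)=\mu(fpq)+\Lambda(f)p(0)q(0).$$

Let $p\in\mathcal H_k$ and $q\in\mathcal H_l$, with $k,l\ge1$. By (5.1), we have $\mu(fp^2)\le Ckd^{m-1}\|p\|^2$ and $p(0)^2\le C\|p\|^2$. Cauchy–Schwarz gives

$$|E(p,q)|\le Cd^{m-1}\sqrt{kl}\,\|p\|\,\|q\| .$$

Moreover, $E(p,q)=\langle fp,q\rangle=0$ if $l>k+e$. We also have $E(1,1)\le-1$, and $|E(1,q)|=|\langle f,q\rangle|\le C\|q\|$ for every $q\in A_{\le d}$.

Now let $p=a+q$, where $a\in\mathbb R$ and $q=\sum_{k\ge1}p_{(k)}$ with $p_{(k)}\in\mathcal H_k$. Write $p_{(0)}=a$. The preceding estimates yield

$$E(p,p)\le-a^2+C|a|\,\|q\|+Cd^{m-1}\sum_{k\ge1}k\|p_{(k)}\|^2\le\sum_{k\ge0}\big(-c+C'd^{m-1}k\big)\|p_{(k)}\|^2. \tag{5.2}$$

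*Many blocks.* The functional $L^{\otimes N}$ induces the tensor product inner product on $A_{\le d}^{\otimes N}$. An element $p\in A^{\otimes N}$ of total degree at most $d$ lies in the orthogonal sum of the spaces $\mathcal H_{k_1}\otimes\cdots\otimes\mathcal H_{k_N}$ with $k_1+\dots+k_N\le d$. Applying (5.2) in each factor and adding, we obtain

$$L^{\otimes N}(f^{\oplus N}p^2)\le(-cN+C'd^m)\|p\|^2 .$$

The certificate then gives

$$0\le\sum_i\|q_i\|^2\le(-cN+C'd^m)\sum_i\|p_i\|^2,$$

so $d\ge cN^{1/m}$. Since $\deg D\ge2$, we have $d\le C\deg D$, and the result follows. ∎

Take $A=\mathbb R[x]$ and $\kappa=1$, and let the $\chi_i$ be evaluations at enough points to determine all polynomials of degree at most $e$. We obtain $\delta_N\ge cN^{1/e}$ for every nonnegative $f$ that is not SOS. This completes parts 2 and 3 of Theorem 2.3.

### 5.3. A sextic with square root growth

Choose six real points in the projective plane, no three collinear and not all on a conic. The cubics through them form a space of dimension four, and map the plane birationally onto a smooth cubic surface [Har77, Section V.4].

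Choose a real basis $g_1,\dots,g_4$ such that $(0:0:0:1)$ is not on the surface. After completing the cube, the equation of the surface is

$$g_4^3+ag_4+b=0,$$

where $a$ and $b$ are forms of degrees two and three in $g_1,g_2,g_3$. For small $\eta>0$, let

$$f=q-\eta g_4^2,\qquad q=g_1^2+g_2^2+g_3^2 .$$

*The form $f$ is nonnegative and not opaque.* Write $b=\sum_{i\le3}g_ib_i$, with $b_i$ quadratic in $g_1,g_2,g_3$. Completing squares gives

$$g_4^4=-ag_4^2-bg_4\preceq\tfrac14g_4^4+a^2+qg_4^2+\tfrac14\sum_i b_i^2,\qquad qg_4^2\preceq\tfrac14g_4^4+q^2 .$$

Since $a^2,b_i^2\preceq Cq^2$, we get $g_4^4\preceq Cq^2$. It follows in turn that $q^2g_4^2\preceq Cq^3$ and $g_4^6\preceq Cq^3$. Thus $f^3\succeq(1-C\eta)q^3\succeq0$.

*The form $f$ is not SOS.* The cubics in a decomposition would vanish at the six points, so they would be linear combinations of the $g_i$. As the $g_i$ satisfy no quadratic relation, the form $t_1^2+t_2^2+t_3^2-\eta t_4^2$ would be positive semidefinite, which it is not.

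*The lower bound.* Let $A=B(f)$. Since $f$ vanishes to second order at each of the six points $\zeta$, an element of $A_l$ has multiplicity at least $l/3$ there. In particular, $A_1=A_2=0$. For $\omega\in\mathbb R^3$, the formula

$$\chi_{\zeta,\omega}(p)=\lim_{s\to0^+}s^{-l/3}p(\zeta+s\omega)\qquad(p\in A_l)$$

defines a homomorphism. It is nonnegative on $f$, and vanishes on $A_l$ unless $3$ divides $l$.

An element of $A_6$ annihilated by all these homomorphisms has six triple points. By Bézout's theorem, it is divisible by each of the six conics through five of the points, so it is zero. Finitely many $\chi_{\zeta,\omega}$ therefore satisfy the hypotheses of Proposition 5.2, with $\kappa=3$ and $m=2$.

If $\delta_N\ge N$, there is nothing to prove. Otherwise, since $\delta_1,\delta_2,\dots$ are positive, even and nondecreasing, there is an $N'\in(N/2,N]$ with $N'\ge2$ and $\delta_{N'}=\delta_{N'-1}$. Apply Corollary 3.2, with $j=0$, to each block of a minimal certificate for $f^{\oplus N'}$. This shows that all its $p_i,q_i$ lie in $A^{\otimes N'}$. Hence $\delta_N\ge\delta_{N'}\ge c\sqrt{N/2}$.

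The matching upper bound is given by part 2, and the proof of Theorem 2.3 is complete.

## 6. Applications

### 6.1. The Motzkin form and Hilbert's 17th problem

We use two elementary facts about $M$.

First, $M$ is irreducible over $\mathbb C$. The Newton polygon of $M(x,y,1)$ is twice the triangle with vertices $(0,0),(2,1),(1,2)$, whose edges are primitive. A proper factorization would thus have both factors in the span of $1,\ x^2y,\ xy^2,\ xy$. The ten products of two of these monomials are distinct, so we would obtain a factorization of the rank four quadratic form $t_1^2+t_2^2+t_3^2-3t_4^2$. This is impossible.

Second, $M$ has six real zeros, near each of which it equals $v^2+u^{2b}$ in suitable real analytic coordinates. At the four points $(\pm1:\pm1:1)$ the Hessian in the chart $z=1$ is positive definite, so $b=1$. At $(1:0:0)$ and $(0:1:0)$ we have $b=3$, as is seen from

$$M(1,y,z)=y^2(1+y^2-3z^2)+z^6 .$$

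Let $\tilde M$ be obtained from $M$ by a real linear change of coordinates that moves these zeros into the open square $\{(x:y:1):|x|,|y|<1\}$. With $T_k$ the Chebyshev polynomial, define

$$\Phi=\big(z^kT_k(x/z),\ z^kT_k(y/z),\ z^k\big),\qquad M_k=\tilde M\circ\Phi .$$

Chebyshev substitutions were used to multiply real zeros in [CLR80]. The map $\Phi$ is a finite morphism of the projective plane. Every preimage of a point of the open square is real, and $\Phi$ is a local isomorphism there. The form $M_k$ is nonnegative of degree $6k$, and $M_1=\tilde M$.

**Lemma 6.1.** *Let $j\ge0$, and let $p$ be a form of degree $l>10j$ with $|p|\le CM_k^{\theta}$ on the unit sphere, where $\theta=(l-j)/(6k)$. Then $M_k$ divides $p$.*

*Proof.* Consider a preimage of one of the six zeros, with the coordinates $u,v$ pulled back by $\Phi$. Near this point, $|p|\le C(v^2+u^{2b})^\theta$ for real $u,v$. Substituting $(\varepsilon u,\varepsilon^bv)$ shows that every monomial $u^\alpha v^\beta$ in the Taylor series of $p$ has $\alpha+b\beta\ge2b\theta$. Thus $p$ vanishes to order at least $2b\theta$ on each of the complex branches $v=\pm iu^b$.

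Let $\Gamma$ be an irreducible component of the complex curve $M_k=0$. It maps onto the irreducible sextic $\tilde M=0$ with degree $\nu=k\deg\Gamma/6$. The sextic has twelve branches at its six real zeros, eight with $b=1$ and four with $b=3$. Above each of them lie exactly $\nu$ branches of $\Gamma$, because $\Phi$ is unramified there. The total order of $p$ on these branches is at least

$$\nu(8\cdot2\theta+4\cdot6\theta)=\tfrac{10}{9}(l-j)\deg\Gamma>l\deg\Gamma .$$

By Bézout's theorem, $p$ vanishes on $\Gamma$. Every component passes through a point where $M_k$ has the reduced local equation $v^2+u^{2b}$. So $M_k$ is squarefree, and it divides $p$. ∎

**Theorem 6.2.** *For every nonzero nonnegative form $h$ of degree $6k$,*

$$\delta(M_k\oplus h)\ge\delta(h)+2\lceil3k/10\rceil .$$

*Proof.* Write $x$ for the three variables of $M_k$ and $y$ for those of $h$. Suppose that there is a certificate with $\deg D=\delta(h)+2j$ and $10j<3k$.

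Its coefficients satisfy (3.3). As long as the degree stays above $10j$, this estimate is preserved by division by $M_k$. Repeated use of Lemma 6.1 shows that each coefficient is a power of $M_k$ times a form of degree at most $10j<3k$.

Replace these powers of $M_k$ by powers of a new variable $t$, obtaining polynomials $\tilde p_i,\tilde q_i$ in $(x,t,y)$. The polynomial

$$(t+h(y))\sum_i\tilde p_i^{\,2}-\sum_i\tilde q_i^{\,2}$$

is divisible by $t-M_k(x)$, and has degree less than $6k$ in $x$. It is therefore zero. But it is negative at any point where $t+h(y)<0$ and some $\tilde p_i\ne0$, a contradiction. ∎

For $k=1$, this theorem, (3.1) and $\delta(M)=2$ give

$$\delta(M\oplus h)=\delta(h)+2$$

for every nonzero nonnegative sextic $h$. In particular, $\delta(M^{\oplus N})=2N$, which is the first half of Theorem 2.4.

*Proof of Theorem 2.5.* Let $k=\lfloor e/6\rfloor$ and $N=\lfloor n/3\rfloor$. Taking $h=y^{6k}$ in Theorem 6.2 and using (3.1), we get $\delta(M_k)\ge3k/5$. Induction then gives $\delta(M_k^{\oplus N})\ge3kN/5$.

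Adding unused variables does not lower $\delta$, since they can be specialized. Neither does multiplication by $x_1^{e-6k}$, since $x_1^{(e-6k)/2}$ then divides every $q_i$ in (2.1). Finally, the forms having a multiplier of a given degree make up a closed set, as one sees by normalizing the multipliers and passing to a convergent subsequence. The bound therefore persists after adding a small positive multiple of $|x|^e$. ∎

### 6.2. Matrix copositivity

In [Par03, Section 7.5], a matrix $(m_{ij})$ is proved copositive by certifying the quartic $\sum m_{ij}x_i^2x_j^2$. The form $H^{\oplus N}$ corresponds to the block diagonal matrix with $N$ Horn blocks. We show that it needs degree $2N$, whichever multiplier is used.

With $t_i=x_i^2$, the identity

$$\Big(\sum_i t_i\Big)H=\sum_it_i(t_i-t_{i+1}+t_{i+2}+t_{i+3}-t_{i+4})^2+4\sum_it_it_{i+1}t_{i+3}$$

from [Par00] gives $\delta(H)\le2$. By Theorem 2.3, the second half of Theorem 2.4 is a consequence of the following.

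**Proposition 6.3.** *The Horn form is opaque.*

*Proof.* Let $\Pi_i$ be the coordinate subspace of the variables $x_{i-1},x_i,x_{i+1}$. On it, $H=g_i^2$, where $g_i=x_{i-1}^2-x_i^2+x_{i+1}^2$.

A form $p\in B(H)$ of degree $l$ satisfies $|p|\le C|g_i|^{l/2}$ on $\Pi_i$. Since $g_i$ is irreducible and indefinite, repeated division shows that $p|_{\Pi_i}$ is zero for odd $l$, and equals $c_ig_i^{l/2}$ for even $l$.

At the $i$-th unit vector, which lies in $\Pi_i\cap\Pi_{i+1}$, we have $g_i=-1$ and $g_{i+1}=1$. Hence $c_{i+1}=(-1)^{l/2}c_i$. Going around the cycle of length five shows that $c_i=0$ unless $4$ divides $l$. So every element of $B(H)$ restricts on $\Pi_1$ to a polynomial in $H$.

Now suppose that $P(H)=\sum q_i^2$. Each $q_i$ is bounded on $\{H\le1\}$, so it lies in $B(H)$. Restricting to $\Pi_1$ exhibits $P$ as a sum of squares in $\mathbb R[t]$. ∎

We have not determined which growth rates strictly between $N^{1/e}$ and $N^{1/2}$ occur, or whether every stubborn form is opaque.

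## References

[BBK+26] L. Baldi, G. Blekherman, K. Kozhasov, D. Plaumann, B. Reznick, and R. Sinn. Stubborn polynomials. arXiv:2602.01191, 2026.

[BGP16] G. Blekherman, J. Gouveia, and J. Pfeiffer. Sums of squares on the hypercube. *Math. Z.*, 284:41–54, 2016.

[BKR24] G. Blekherman, K. Kozhasov, and B. Reznick. On odd powers of nonnegative polynomials that are not sums of squares. arXiv:2407.21779, 2024.

[BSV19] G. Blekherman, G. G. Smith, and M. Velasco. Sharp degree bounds for sum-of-squares certificates on projective curves. *J. Math. Pures Appl.*, 129:61–86, 2019.

[CLR80] M. D. Choi, T. Y. Lam, and B. Reznick. Real zeros of positive semidefinite forms I. *Math. Z.*, 171:1–26, 1980.

[DS26] S. Debus and R. Schabert. Hilbert's 17th problem for symmetric functions: undecidability and a counterexample. arXiv:2611.16690, 2026.

[Har77] R. Hartshorne. *Algebraic Geometry*. Springer, 1977.

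[LV23] M. Laurent and L. F. Vargas. Exactness of Parrilo's conic approximations for copositive matrices and associated low order bounds for the stability number of a graph. *Math. Oper. Res.*, 48, 2023.

[MML23] N. H. A. Mai, V. Magron, and J. B. Lasserre. A sparse version of Reznick's Positivstellensatz. *Math. Oper. Res.*, 48, 2023.

[Par00] P. A. Parrilo. *Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization*. PhD thesis, California Institute of Technology, 2000.

[Par03] P. A. Parrilo. Semidefinite programming relaxations for semialgebraic problems. *Math. Program.*, 96:293–320, 2003.

[Rez95] B. Reznick. Uniform denominators in Hilbert's seventeenth problem. *Math. Z.*, 220:75–97, 1995.

[Sch91] K. Schmüdgen. The K-moment problem for compact semi-algebraic sets. *Math. Ann.*, 289:203–206, 1991.

[Ste96] G. Stengle. Complexity estimates for the Schmüdgen Positivstellensatz. *J. Complexity*, 12:167–174, 1996.

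[TB+26] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
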